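\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Condition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Instance}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-specific optimal rates for mixed membership estimation with weighted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Weighted Grade of Membership (WGoM) model, the responses of $N$ subjects to $J$ items may follow any distribution $\F$ whose mean has a mixed membership structure. Existing error bounds depend on $\F$ through its variance and tails, and for fixed $\F$ they decay no faster than $J^{-1/2}$. We show that the optimal rate is determined instead by the Hellinger modulus $\omega$ of $\F$. For a broad class of distributions, a polynomial-time algorithm estimates every membership and every item parameter with error of order $\omega(\log(N+J)/\min(N,J))$, and this is minimax optimal when $J\lesssim N$. For Uniform responses the rate is $\log(N+J)/\min(N,J)$, the square of the previous bound. For scaled Beta responses it can be an arbitrarily high power of that bound. For additive or multiplicative noise with a log-concave law, the optimal rate is attained without knowing that law. The estimator can also be safeguarded so that it keeps the variance-based rate when the assumed distribution is wrong. The algorithm halves its error in each round by solving a zero-sum game between semidefinite relaxations of candidate fits.
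\end{abstract}

\section{Introduction}\label{sec1}
Surveys, tests and rating platforms record the responses of $N$ subjects to $J$ items in an $N\times J$ matrix $R$. A common aim is to explain this matrix by a few latent classes. The Grade of Membership model \cite{woodbury} lets each subject divide its membership among $K$ classes, and Chen and Gu \cite{chengu} gave a consistent spectral estimator for it with binary responses.

Qing \cite{qing} introduced the Weighted Grade of Membership (WGoM) model to cover continuous and negative responses. It requires only that the responses be independent, drawn from some distribution $\F$, with mean matrix $\Pi\Theta^\top$. Here $\Pi$ holds the memberships and $\Theta$ the item parameters. Let $\rho$ be the largest absolute entry of $\Theta$ and let $\rho\gamma$ bound the variances. The main result of \cite{qing}, Theorem 2 there, concerns a spectral algorithm. It assumes that $K$ is fixed, that $\Pi$ and $\Theta$ are well conditioned, that $J\lesssim N$, and that the largest noise entry is suitably bounded. It states that the $\ell_1$ error of every membership vector and the relative Frobenius error of $\Theta$ are
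\begin{equation}\label{old}
O\left(\sqrt{\frac{\gamma\log(N+J)}{\rho\min(N,J)}}\right)
\end{equation}
with probability $1-O((N+J)^{-5})$.

Later work has extended this theory in several directions. Chen, Huang and Gu \cite{chg} proved entrywise bounds for both matrices under locally dependent noise. Xu and Gu \cite{xugu} added covariates, Qing \cite{qing26} treated high-dimensional sub-Gaussian data, and Snider et al.\ \cite{snider} obtained minimax results for matrix-valued observations. For general low-rank matrices, Wang and Fan \cite{wangfan} proved entrywise bounds under second moments alone. All these bounds are expressed through a variance or a sub-Gaussian scale. For a fixed noise law, none decays faster than the inverse square root of the number of observations per subject. Transforming the entries by a score function replaces the variance by the inverse Fisher information \cite{perry,mry}, which changes the constant but not the exponent.

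However, WGoM was designed to allow arbitrary distributions, and the variance can be a poor measure of their difficulty. For Uniform responses, one of the leading instances in \cite{qing}, a single mean can be estimated from $J$ observations with error $1/J$. The question is whether such a rate survives when all $K(N+J)$ parameters are unknown, for every subject and item at once, and in polynomial time. The likelihood is discontinuous and nonconvex, so the usual expansions do not apply. We make the following contributions.
\begin{itemize}
\item We give a polynomial-time algorithm whose entrywise error for both $\Pi$ and $\Theta$ is the Hellinger modulus of $\F$ (Theorem \ref{main}). No finite variance or finite Fisher information is needed. For Uniform responses the error is the square of \eqref{old}.
\item We prove a matching lower bound for each distribution (Theorem \ref{lower}). We also show that the gain can be had without losing \eqref{old} when $\F$ is misspecified (Corollary \ref{safe}).
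\item For log-concave location and scale families, we attain the optimal rate without knowing the noise density (Theorem \ref{adapt}).
\end{itemize}

Several ingredients come from earlier work. Fast rates for one nonregular parameter are classical \cite{ih}, as are the Hellinger modulus \cite{dl} and estimation by pairwise tests \cite{lecam,birge,bbs}. Applied to our model, those test-based estimators search over exponentially many candidates. Semidefinite relaxation of a tournament appears in mean estimation \cite{hopkins}. Choosing a winner by the equilibrium of a symmetric game is the idea of a maximal lottery \cite{fishburn}. The use of Grothendieck's inequality to control noise in a semidefinite program follows \cite{gv}. Our adaptive step borrows smoothing from \cite{glpv} and the learning of monotone scores from \cite{fkxs}. For one location parameter, adaptation to fast rates is studied in \cite{kxz,cv}. To our knowledge, rates faster than $J^{-1/2}$ that come from the shape of the response distribution have not been obtained before for mixed membership estimation.

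\subsection{Notation and organization}
Put $n=\min(N,J)$ and $L=\log(N+J)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $k$-th largest singular value and eigenvalue are $\sigma_k$ and $\lambda_k$. For a closed interval $W$, $|W|$ is its length and $[x]_W$ is its point nearest to $x$. The squared Hellinger distance is $h^2(F,G)=\frac12\int(\sqrt{dF}-\sqrt{dG})^2$, and $1-h^2$ is called the affinity. Unnumbered constants $c,C>0$ may change from line to line.

Section \ref{sec2} describes the model and Section \ref{sec3} the algorithm. Section \ref{sec4} states the main results and gives instances. Section \ref{sec5} treats an unknown noise density, and Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{Weighted Grade of Membership model}\label{sec2}
Write $\Theta=\rho B$, where the entries of $B$ lie in a known closed interval $I\subset[-1,1]$. We treat the scale $\rho$ as known and \emph{divide $R$ by $\rho$ throughout}. The mean matrix is then $R_0=\Pi B^\top$, the variance bound $\rho\gamma$ becomes $\gamma/\rho$, and we set $\hat\Theta=\rho\hat B$.

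\begin{defin}
Let the rows $\pi_i$ of $\Pi\in[0,1]^{N\times K}$ sum to one, and let $B\in I^{J\times K}$ have rows $b_j$. Let $\F$ be a set of laws on $\mathbb R$ whose set of means is $I$. Under $WGoM(\Pi,\Theta,\F)$, the entries of $R$ are independent, and $R(i,j)$ has a law in $\F$ with mean $R_0(i,j)=\pi_i^\top b_j$.
\end{defin}

Each instance in \cite{qing} is a \emph{one-parameter family} $\F=\{F_r\}_{r\in I}$, where $F_r$ has mean $r$. A larger set $\F$ expresses partial knowledge, such as a bound on the variance. The next condition is the quantitative form of Conditions 1 and 2 of \cite{qing}, without the restriction $J\lesssim N$.

\begin{con}\label{c1}
The number $K\ge2$ is fixed. Each class $k$ has a pure subject, that is, one with $\Pi(i,k)=1$. For a known $c_0>0$, $\lambda_K(\Pi^\top\Pi)\ge c_0N$ and $\lambda_K(B^\top B)\ge c_0J$.
\end{con}

Our loss is
\[
\Err=\min_{\mathcal P}\max\left\{\|\hat\Pi-\Pi\mathcal P\|_{\max},\ \rho^{-1}\|\hat\Theta-\Theta\mathcal P\|_{\max}\right\},
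\]
where $\mathcal P$ ranges over permutation matrices. It controls both losses of \cite{qing}. Every row of $\hat\Pi$ has $\ell_1$ error at most $K\,\Err$, and the relative Frobenius error of $\hat\Theta$ is at most $\Err/\sqrt{c_0}$.

The \emph{Hellinger modulus} of $\F$ is
\[
\omega(u)=\sup\{|\mathrm{mean}(F)-\mathrm{mean}(G)|:\ F,G\in\F,\ h^2(F,G)\le u\}.
\]

\begin{rem}\label{remvar}
Suppose all variances are at most $s^2$, and let the means of $F,G$ differ by $d$. Centering at the midpoint and applying the Cauchy--Schwarz inequality gives $d^2\le8h^2(F,G)(s^2+d^2/4)$. Hence $\omega(u)\le4s\sqrt u$ for $u\le1/4$. Taking $s^2=\gamma/\rho$ shows that $\omega(L/n)$ is at most of the order \eqref{old} when $n\ge4L$.
\end{rem}

\begin{defin}\label{adm}
Let $\{F_r\}_{r\in I}$ have densities $f_r$ with respect to a common $\sigma$-finite measure. The family is \emph{admissible} if, for constants $\Gamma\ge1$ and $\alpha>0$, it satisfies (D) and at least one of (M) and (S):
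\begin{description}
\item[(D)] $h(F_z,F_r)\le\Gamma h(F_z,F_{z'})$ whenever $|r-z|\le2|z'-z|$;
\item[(M)] $f_r(x)f_{r'}(x')\ge f_r(x')f_{r'}(x)$ whenever $r<r'$ and $x<x'$;
\item[(S)] $h^2(F_z,F_r)\le\Gamma t^\alpha h^2(F_z,F_{z'})$ whenever $|r-z|\le t|z'-z|$ and $0<t\le1$.
\end{description}
Under (M) we take $\alpha=1$.
\end{defin}

Property (D) is a doubling condition, and (M) is the monotone likelihood ratio property. Any family with $h^2(F_r,F_{r'})\asymp\mathrm{const}\cdot|r-r'|^\alpha$ satisfies (D) and (S).

\section{An algorithm for parameter estimation}\label{sec3}
\subsection{The oracle case}
Suppose first that $B$ is known. Two candidates for $\pi_i$ then predict two means $z,z'$ for each response of subject $i$. We can compare the candidates by adding, over the items, statistics that test $z$ against $z'$. We need the following properties of these statistics.

\begin{defin}\label{tests}
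Let $\nu\in(0,1/4]$, and let $\psi:(0,\infty)\to(0,1]$ and $A:[1,\infty)\to[1,\infty)$ be nondecreasing. Functions $\phi_{z,z'}=-\phi_{z',z}$, indexed by distinct $z,z'\in I$, are \emph{local tests of strength $\psi$} if the following hold, with $d=|z-z'|$, for every $F\in\F$ with mean $r$:
\begin{description}
\item[(T1)] $\E_F\phi_{z,z'}\le-1$ if $|r-z|\le\nu d$;
\item[(T2)] $|\E_F\phi_{z,z'}|\le A(\lambda)$ and $\E_F\phi_{z,z'}^2\le A(\lambda)/\psi(d)$ if $|r-z|\le\lambda d$ and $\lambda\ge1$;
\item[(T3)] $\sup_x|\phi_{z,z'}(x)|\le A(1)/\psi(d)$.
\end{description}
\end{defin}

For a one-parameter family, put $H(d)=\inf\{h^2(F_r,F_{r'}):|r-r'|\ge d\}$, with $H(d)=1$ if $d>|I|$.

\begin{lem}\label{exist}
Explicit local tests exist in the following cases.
\begin{description}
\item[(a)] $\F$ is admissible. Then $\psi(d)=H(d/2)$, and $\nu,A$ depend only on $\Gamma,\alpha$.
\item[(b)] Every $F\in\F$ satisfies $\E_F|X-\mathrm{mean}(F)|^\kappa\le s^\kappa$, where $1<\kappa\le2$. Then $\psi(d)=\min\{1,(d/s)^{\kappa/(\kappa-1)}\}$, $\nu=1/4$, and $A$ depends only on $\kappa$.
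\end{description}
\end{lem}

\subsection{The real case}
When $B$ is unknown, we proceed in rounds. A round receives $(\hat\Pi,\hat B)$ with error at most $\eps$ and aims at error $\eps/2$. For this purpose each subject and each item has only a constant number of relevant corrections. There are still exponentially many joint corrections, and we replace them by a convex set.

The round uses constants $0<\beta\le\zeta<1$ and $C_1$, which are fixed in Lemma \ref{round}. Let $\G\subset[-1,1]^K$ be a finite grid within sup-distance $\nu\beta/(3K)$ of every point of the cube. For $g=(g_1,g_2)\in\G^2$, define the pilot fit, its window and the candidate means by
\begin{gather*}
\hat M(i,j)=[\hat\pi_i^\top\hat b_j]_I,\qquad
W_{ij}=\{z\in I:|z-\hat M(i,j)|\le3K\eps\},\\
z_{ij}(g)=\big[(\hat\pi_i+\eps g_1)^\top(\hat b_j+\eps g_2)\big]_{W_{ij}}.
\end{gather*}

A \emph{fresh sample of rate $p$} selects each entry independently with probability $p$. An entry is \emph{used} if an earlier sample selected it. Let $\chi_{ij}$ indicate that $(i,j)$ is selected and not used. For a threshold $\tau$, set
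\[
\Phi^\tau_{ij}(z,z')=\begin{cases}p^{-1}\chi_{ij}\,\phi_{z,z'}(R(i,j)),&|z-z'|\ge\tau\eps,\\0,&\text{otherwise}.\end{cases}
\]

Let $\mathcal Q$ be the set of arrays $q=(q_{ij}(g))$ with two properties. First, each $q_{ij}(\cdot)$ is a probability vector on $\G^2$. Second, $q_{ij}(g)=\langle v_{i,g_1},w_{j,g_2}\rangle$ for some vectors of norm at most one. This set is compact and convex. Define
\begin{equation}\label{game}
S(q,q')=\frac1{NJ}\sum_{i,j}\sum_{g,g'\in\G^2}q_{ij}(g)\,q'_{ij}(g')\,\Phi^\beta_{ij}\big(z_{ij}(g),z_{ij}(g')\big).
\end{equation}
The form $S$ is bilinear and antisymmetric. By the minimax theorem, $\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}S(q,q')=0$.

\begin{algorithm}[h]
\caption{\textbf{One round of Halving by Local Tests (HaLT)}}\label{alg}
\begin{algorithmic}[1]
\Require $\hat\Pi$, $\hat B$, the accuracy $\eps$, the sampling rate $p$, and local tests.
\Ensure New estimates $\hat\Pi$ and $\hat B$.
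\State Draw a fresh sample. Find $\hat q\in\mathcal Q$ with $\max_{q'\in\mathcal Q}S(\hat q,q')\le\beta$. Set $\tilde M(i,j)=\sum_g\hat q_{ij}(g)z_{ij}(g)$.
\State Let $\tilde V$ hold the top $K$ right singular vectors of $\tilde M$, and let $\hat m_i$ be row $i$ of $\hat M$. Let $\mathcal Y_i$ be the list of vectors $\tilde V(\tilde V^\top\hat m_i+3K\eps\sqrt J\,g_1)$, $g_1\in\G$, with coordinate $j$ clipped to $W_{ij}$.
\State Draw another fresh sample and put $S_i(y,y')=J^{-1}\sum_j\Phi^\zeta_{ij}(y_j,y'_j)$. Choose $\bar y_i\in\mathcal Y_i$ minimizing $\max_{y'\in\mathcal Y_i}S_i(\bar y_i,y')$. Exchanging rows and columns in steps 2 and 3, and keeping the same sample, obtain $\bar x_j\in\mathbb R^N$ for each item.
\State Apply the successive projection (SP) algorithm \cite{gillis} to $\bar y_1,\dots,\bar y_N$. Let the $K$ selected vectors be the columns of $\check B$.
\State Let $\hat\pi_i$ minimize $\|\bar y_i-\check B\pi\|$ over the probability simplex. With the new $\hat\Pi$, let $\hat b_j$ minimize $\|\bar x_j-\hat\Pi b\|$ over $b\in I^K$.
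\end{algorithmic}
\end{algorithm}

Step 1 improves the fit on average. Steps 2 and 3 turn this into an improvement for every row and every column. Steps 4 and 5 use the simplex geometry, as in \cite{qing}.

The full HaLT algorithm starts from $\hat\Pi(i,k)=1/K$ and $\hat B=0$. It runs rounds $t=0,\dots,T-1$ with
\begin{equation}\label{budget}
\eps=2^{-t},\qquad p_t=\frac{C_1L}{n\,\psi(\beta2^{-t})},\qquad
T=\max\Big\{T'\ge0:\ \sum_{t<T'}p_t\le\frac\beta8\Big\}.
\end{equation}

There are at most $n$ rounds. The set $\mathcal Q$ is described by linear constraints on a positive semidefinite Gram matrix of order $(N+J)|\G|$, and the scores $\Phi^\beta_{ij}$ are $O(n)$. After dualizing the inner maximum, step 1 is a semidefinite program that must be solved only to constant accuracy. For fixed $K$ and fixed constants, the running time is therefore polynomial in $N$ and $J$, counting one evaluation of a test as one operation.

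\section{Theoretical results}\label{sec4}
Probabilities refer to both the data and the sampling in the algorithm.

\begin{thm}[Main result]\label{main}
Under $WGoM(\Pi,\Theta,\F)$ and Condition \ref{c1}, run HaLT with the tests of Lemma \ref{exist}. The following hold with probability at least $1-(N+J)^{-5}$.
\begin{description}
\item[(a)] If $\F$ is admissible, then
\[
\Err\le C\left\{\omega\!\left(\frac{\log(N+J)}{\min(N,J)}\right)+e^{-cn/L}\right\},
\]
where $c,C$ depend only on $K,c_0,\Gamma,\alpha$.
\item[(b)] If the responses are only known to have central absolute moments of order $\kappa\in(1,2]$ at most $s^\kappa$, then
\[
\Err\le C\left\{s\,(L/n)^{1-1/\kappa}+e^{-cn/L}\right\},
\]
where $c,C$ depend only on $K,c_0,\kappa$.
\end{description}
\end{thm}

The exponential term matters only when single responses are nearly noiseless. Indeed, Lemma \ref{growth} shows that an admissible family satisfies
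\begin{equation}\label{omegadouble}
\omega(v)\le C(v/u)^{1/\alpha}\,\omega(u)\qquad(0<u\le v\le1/2).
\end{equation}
So the exponential term is absorbed by the first term in (a) if $\omega(1/2)$ is bounded below. The same is true in (b) if $s$ is bounded below. In that case, part (b) with $\kappa=2$ and $s^2=\gamma/\rho$ gives \eqref{old} in the entrywise loss, with no bound on the largest noise entry.

\begin{thm}[Lower bound]\label{lower}
Let $\F$ be arbitrary, $N\ge4K$, $J\ge K$, and $u=\min\{1/2,\log N/(8J)\}$. Assume $\omega(u)\le|I|/2$, and let $c_0$ be at most a positive constant depending only on $K$ and $|I|$. Then every estimator satisfies
\begin{align*}
\sup\ \PP\Big(\min_{\mathcal P}\|\hat\Pi-\Pi\mathcal P\|_{\max}\ge\frac{\omega(u)}8\Big)&\ge1-e^{-\sqrt N/8},\\
\sup\ \PP\Big(\min_{\mathcal P}\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}\ge\frac{\omega(u)}{6K}\Big)&\ge\frac1{4\sqrt N}.
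\end{align*}
The suprema are over the models $WGoM(\Pi,\Theta,\F)$ that satisfy Condition \ref{c1}.
\end{thm}

Suppose that $J\lesssim N$, as in \cite{qing}, and that $n\ge2L$. For an admissible family, \eqref{omegadouble} gives $\omega(u)\asymp\omega(L/n)$. If also $\omega(1/2)$ is bounded below, the two theorems match up to constants. Thus $\omega(L/n)$ is the optimal rate for each of $\Pi$ and $\Theta$ at the confidence level used in \cite{qing}. For $\Pi$ it is also optimal at any fixed confidence level.

Part (a) of Theorem \ref{main} uses knowledge of $\F$, which the spectral algorithm does not need. The next result shows that a wrong guess costs only a constant factor.

\begin{cor}\label{safe}
Assume Condition \ref{c1} and that all variances are at most $s^2$. Fix any admissible working family. There is a polynomial-time estimator which, with probability at least $1-2(N+J)^{-5}$, obeys the bound of Theorem \ref{main}(b) with $\kappa=2$. If the working family is correct, it also obeys the bound of Theorem \ref{main}(a).
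\end{cor}

\begin{Ex}\label{unif}
Let $\F$ be the \texttt{Uniform distribution} of \cite[Instance 3]{qing}, so that $F_r=\mathrm{Uniform}(0,2r)$ and $I=[0,1]$, with $F_0$ the point mass at zero.
\begin{itemize}
\item Property (M) holds, and $h^2(F_r,F_{r'})=1-\sqrt{r/r'}$ for $r<r'$. Thus $h^2(F_z,F_r)\asymp|r-z|/(z+|r-z|)$, which gives (D).
\item We have $\omega(u)=2u-u^2$ for $u\le1$. Therefore
\[
\Err=O\left(\frac{\log(N+J)}{\min(N,J)}\right),
\]
which is the square of the bound in \cite{qing}.
\end{itemize}
By Corollary \ref{safe}, a single estimator has this rate for Uniform responses and the variance-based rate for all other responses, without being told which case holds.
\end{Ex}

\begin{Ex}\label{beta}
Let $\F$ be a \texttt{scaled Beta distribution}: $F_r$ is the law of $2rY$ with $Y\sim\mathrm{Beta}(\alpha,\alpha)$, where $0<\alpha<2$ and $I=[b,1]$ for a fixed $b\in(0,1)$.
\begin{itemize}
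\item After taking logarithms this is a location family. At distance $y\le1$ from its right endpoint, the density $f$ satisfies $f\asymp y^{\alpha-1}$ and $|(\sqrt f)'|\le Cy^{(\alpha-3)/2}$. Both functions decay exponentially for large $y$.
\item A small shift $d$ moves mass of order $d^\alpha$ outside the support. Hence $cd^\alpha\le h^2\le C(d^\alpha+d^2\int_d^1y^{\alpha-3}dy+d^2)\le Cd^\alpha$, and the family is admissible.
\item The optimal rate is $(L/n)^{1/\alpha}$. For the arcsine law, $\alpha=1/2$, it is $(L/n)^2$, the fourth power of \eqref{old}.
\end{itemize}
\end{Ex}

\begin{Ex}
Let $\F$ consist of all \texttt{heavy-tailed distributions} allowed in Theorem \ref{main}(b). For $\kappa<2$ the variance may be infinite, and \eqref{old} says nothing. Compare the point mass at $r$ with the law that moves mass $u$ from $r$ to $r+d/u$. This gives $\omega(u)\ge c\min\{|I|,su^{1-1/\kappa}\}$, so the first term in Theorem \ref{main}(b) is optimal in the setting of Theorem \ref{lower} when $J\lesssim N$ and $n\ge2L$.
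\end{Ex}

\begin{Ex}
Let $\F$ be the \texttt{Bernoulli distribution} with success probability $\rho r$, $r\in[0,1]$. For $r,r'\in[1/4,1/2]$ we have $h^2\le C\rho(r-r')^2$, so $\omega(u)\ge c\min\{1,\sqrt{u/\rho}\}$. Theorem \ref{lower} shows that the order \eqref{old} cannot be improved for this distribution.
\end{Ex}

\section{Estimation with an unknown noise density}\label{sec5}
We now suppose that the responses have one of the two forms
\begin{equation}\label{forms}
R(i,j)=R_0(i,j)+\xi_{ij}\qquad\text{or}\qquad R(i,j)=R_0(i,j)\,e^{\xi_{ij}}.
\end{equation}
The $\xi_{ij}$ are independent copies of a variable $\xi$ with an \emph{unknown} log-concave density. They satisfy $\E\xi=0$ in the first form and $\E e^\xi=1$ in the second. This covers Normal, Uniform and Exponential responses, and Instance \ref{beta} for $\alpha\ge1$.

\begin{thm}\label{adapt}
Assume Condition \ref{c1} and \eqref{forms}. For some $\Gamma\ge1$, let $\E\xi^2\le\Gamma$ and $\mathrm{Var}(R(i,j))\le\Gamma$. In the second form, let $I\subset[1/\Gamma,1]$. The estimator below runs in polynomial time and uses only $K,c_0,I,\Gamma$ and the choice of form. With probability at least $1-(N+J)^{-5}$,
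\[
\Err\le C\{\omega(L/n)+L/n\},
\]
where $\omega$ is the modulus of the true family and $C$ depends only on $K,c_0,\Gamma$.
\end{thm}

These families satisfy (M), which by Lemma \ref{growth} gives \eqref{omegadouble} with $\alpha=1$. So for any fixed noise density the term $L/n$ is absorbed, and the rate is the same as if the density were known.

The estimator learns its tests from the residuals of the current fit. It uses large constants $\Lambda,C_2,C_3$ and the level $\eta=C_2L/n$. Reserve the entries with $i+j$ divisible by $\lceil4/\beta\rceil$ and regard them as used. Divide them into $\lceil2L\rceil$ batches of equal size $m$, discarding any remainder. Run HaLT with the tests of Lemma \ref{exist}(b), for $\kappa=2$ and $s^2=\Gamma$, until $\eps\le1/\Lambda$.

In each later round, define the residual $X_{ij}$ and the multiplier $\mu_{ij}$ by
\[
(X_{ij},\mu_{ij})=\big(R(i,j)-\hat M(i,j),\,1\big)\qquad\text{or}\qquad\big(\log\{R(i,j)/\hat M(i,j)\},\,\hat M(i,j)\big),
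\]
according to the form. Let $\LL$ denote convolution with the logistic density of scale $\Lambda\eps$. The round proceeds as follows.
\begin{description}
\item[Step (a).] Stop if $\eps<\Lambda\eta$. Otherwise take a new batch and let $\PP_m$ be the empirical law of its residuals. Let $\hat\delta$ be the batch average of $(R(i,j)-\hat M(i,j))/\mu_{ij}$, with each term clipped to $[-1/\eta,1/\eta]$.
\item[Step (b).] Over nondecreasing step functions $\varphi$ with jumps in $\eps\mathbb Z\cap[-n,n]$, minimize $V\ge1$, to within a factor of two, subject to
\begin{equation}\label{program}
\eps\,\PP_m(\LL\varphi)'=1,\qquad\PP_m\LL(\varphi^2)\le V,\qquad\sup|\varphi|\le V.
\end{equation}
Put $p=C_1C_3VL/n$. Stop if $V\eta>1/\Lambda$, or if this round would bring the sum of the rates above $\beta/8$.
\item[Step (c).] Run Algorithm \ref{alg} at rate $p$ with the entry-specific tests
\begin{equation}\label{learned}
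\phi_{z,z'}=\frac{8\{\tilde R(i,j)-(z+z')/2\}}{z'-z},
\end{equation}
where $\tilde R(i,j)=\hat M(i,j)+\mu_{ij}\{\hat\delta+\eps\LL\varphi(X_{ij})-\eps\PP_m\LL\varphi\}$. Then halve $\eps$.
\end{description}
On stopping, return the current estimates. Problem \eqref{program} is a convex program in $O(n^2)$ variables.

\section{Conclusion}\label{sec6}
The accuracy attainable under WGoM is governed by the Hellinger modulus of the response distribution. This modulus can be polynomially smaller than the variance-based rate. It is reached entrywise in polynomial time, and for log-concave location and scale families it is reached without knowing the noise law.

Our results are theoretical, and we report no experiments. The grid $\G$ is large, and the algorithm needs the scale $\rho$ and the constant $c_0$ as inputs, whereas the spectral method needs only $K$. A practical version would therefore be valuable. Other open questions are the dependence on a growing $K$, the removal of the term $e^{-cn/L}$ for nearly noiseless responses, and adaptation beyond location and scale families.

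\appendix
\section{Proofs under WGoM}
We use Bernstein's, Hoeffding's and Chernoff's inequalities, together with three published facts.
\begin{description}
\item[Grothendieck's inequality] (see \cite{gv}). For a real matrix $Z$ and vectors $v_i,w_j$ of norm at most one,
\[
\Big|\sum_{i,j}Z_{ij}\langle v_i,w_j\rangle\Big|\le2\max_{s_i,s'_j\in\{-1,1\}}\Big|\sum_{i,j}Z_{ij}s_is'_j\Big|.
\]
\item[Stability of SP] \cite[Theorem 3]{gillis}. Let $B$ have rank $K\ge2$ and put $\bar\kappa=1+80\max_k\|B(:,k)\|^2/\sigma_K^2(B)$. Let the $\pi_i$ be probability vectors that include all $K$ unit vectors. Suppose $\|y_i-B\pi_i\|\le\epsilon$ for all $i$, where $\bar\kappa\epsilon<\sigma_K(B)\min\{1/4,1/(2\sqrt{K-1})\}$. Then the $K$ vectors selected by SP are within $\bar\kappa\epsilon$ of the columns of $B$, in some order.
\item[Stochastic ordering] \cite[Lemma 3.4.2]{lr}. Under (M), $r\mapsto\E_{F_r}\varphi$ is nondecreasing for every bounded nondecreasing $\varphi$.
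\end{description}

\subsection{Proof of Lemma \ref{exist}}
\begin{proof}
(a) Let $P,P'$ have densities $f,f'$ and let $h=h(P,P')>0$. Let $\phi_0$ take values in $[-1,1]$ and equal $(f'-f)/(f'+f)$ wherever $f+f'>0$. The quantity $\Delta=\int(f'-f)^2/(f'+f)$ lies in $[2h^2,4h^2]$, and
\begin{equation}\label{basic1}
\E_{P'}\phi_0=-\E_P\phi_0=\Delta/2\ge h^2,\qquad\E_P\phi_0^2\le\Delta\le4h^2.
\end{equation}
For another law $F$, write $k=h(F,P)$. The triangle inequality in $L^2$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{basic2}
(\E_F\phi_0^2)^{1/2}\le2h+\sqrt2k,\qquad|\E_F\phi_0-\E_P\phi_0|\le\sqrt2k\,(4h+\sqrt2k).
\end{equation}
The same bounds hold with $P'$ in place of $P$.

Fix $z<z'$ and $d=z'-z$. Under (S), take $(P,P')=(F_z,F_{z'})$. Under (M), take $(P,P')=(F_{z+d/4},F_{z'-d/4})$. In the latter case the ratio is nondecreasing where it is defined, and we extend it to a nondecreasing $\phi_0$ on $\mathbb R$. Set $\phi_{z,z'}=-\phi_{z',z}=2\phi_0/h^2$.

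Since $h^2\ge H(d/2)$, property (T3) holds. If $|r-z|\le\lambda d$, iterating (D) bounds $h(F_r,P)/h$ by a constant depending only on $\lambda$ and $\Gamma$. So \eqref{basic1} and \eqref{basic2} give (T2). The same iteration bounds the Hellinger diameter of the family by a finite multiple of $\sqrt{H(d/2)}$, so $H(d/2)>0$.

Under (M), property (T1) with $\nu=1/4$ follows from \eqref{basic1} and stochastic ordering. Under (S), choose $\nu\le1/4$ with $\Gamma\nu^\alpha\le1/400$. Then $|r-z|\le\nu d$ implies $k\le h/20$, and \eqref{basic2} gives $\E_{F_r}\phi_0\le-h^2/2$. The arguments for $\phi_{z',z}$ are symmetric.

(b) Put $\bar z=(z+z')/2$, $\ell=2\cdot8^{1/(\kappa-1)}d/\psi(d)$ and $U=[-\ell,\ell]$. Define $\phi_{z,z'}(x)=8[x-\bar z]_U/(z'-z)$. Property (T3) is immediate. Let $X\sim F$ have mean $r$, and note that $s^\kappa\le d^\kappa\psi(d)^{1-\kappa}$. For $|y|\le\ell/2$,
\[
\big|\E[X-r+y]_U-y\big|\le\E(|X-r|-\ell/2)_+\le s^\kappa(\ell/2)^{1-\kappa}\le d/8 .
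\]
Taking $y=r-\bar z$ gives (T1). Property (T2) follows from the case $y=0$ and the bounds
\[
\big|[X-\bar z]_U-[X-r]_U\big|\le(\lambda+1)d,\qquad\E[X-r]_U^2\le s^\kappa\ell^{2-\kappa}\le Cd^2/\psi(d).\qedhere
\]
\end{proof}

\subsection{Basic properties of the modulus}
\begin{lem}\label{growth}
If a one-parameter family satisfies (M) or (S), then \eqref{omegadouble} holds, and $H(kd)\ge c\min\{1,k^\alpha H(d)\}$ for all integers $k\ge1$. The constants depend only on $\Gamma,\alpha$.
\end{lem}
\begin{proof}
Under (S), shrinking a pair of means by a factor $t$ multiplies $h^2$ by at most $\Gamma t^\alpha$. Taking $t=(u/(\Gamma v))^{1/\alpha}$ gives the first claim, and taking $t=1/k$ gives the second.

Under (M), let $r_1<r_2<r_3$, $g_i=\sqrt{f_{r_i}}$ and $a_{ij}=\int g_ig_j$. The Binet--Cauchy formula, as used in total positivity \cite{karlin}, gives
\[
a_{12}a_{23}-a_{13}a_{22}=\iint_{x<y}\{g_1(x)g_2(y)-g_1(y)g_2(x)\}\{g_2(x)g_3(y)-g_2(y)g_3(x)\}\ge0.
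\]
Since $a_{22}=1$, we obtain
\begin{equation}\label{submult}
a_{13}\le a_{12}a_{23}.
\end{equation}
Splitting an interval of means into $k$ equal parts now yields
\[
H(kd)\ge1-e^{-kH(d)}\ge\tfrac12\min\{1,kH(d)\}.
\]
If $d>\omega(u)$, then $H(d)\ge u$. With $k=\lceil2v/u\rceil\le3v/u$, we get $H(kd)\ge1-e^{-2v}>v$. Hence $\omega(v)\le kd$, which proves \eqref{omegadouble}.
\end{proof}

The next lemma shows that drawing fresh entries in every round costs only a constant factor, apart from the exponential term.

\begin{lem}\label{sum}
Let $\psi$ be nondecreasing, with $\psi(kd)\ge c_1\min\{1,k^\alpha\psi(d)\}$ for all integers $k\ge1$. Suppose $\psi(d_0)\ge L/n$. For any $\beta,c_2>0$ there is an integer $T_1\ge0$ such that
\[
\sum_{t<T_1}\frac1{\psi(\beta2^{-t})}\le\frac{c_2n}L,\qquad2^{-T_1}\le C(d_0+e^{-cn/L}),
\]
where $c,C$ depend only on $c_1,c_2,\alpha,\beta$.
\end{lem}
\begin{proof}
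Let $k$ be a large integer. Take the largest $T_1\ge0$ with $\beta2^{-T_1}\ge kd_0$ and $T_1\le c_1c_2n/(2L)$, or $T_1=0$ if there is none. The second claim follows from maximality. The sum in the first claim is at most
\[
\frac1{c_1}\sum_{t<T_1}\Big(1+\frac{n/L}{(2^{T_1-t}k)^\alpha}\Big)\le\frac{T_1}{c_1}+\frac{n/L}{c_1k^\alpha(2^\alpha-1)}.
\]
This is at most $c_2n/L$ when $k$ is large enough.
\end{proof}

\subsection{Analysis of one round}
\begin{lem}\label{round}
There are constants $\zeta,\beta$ and $C_1\ge12$, depending only on $K,c_0,\nu,A$, with the following property. Condition on all samples and entries revealed before a round, and suppose its input has $\Err\le\eps\le1$. Allow the tests to depend on the entry and on the revealed data. Suppose that each unused entry satisfies (T1)--(T3) under its own law, with a number $u>0$ in place of $\psi(d)$, for all $z,z'\in W_{ij}$ with $|z-z'|\ge\beta\eps$. Let $C_1L/(nu)\le p\le1$.

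Then, outside an event of conditional probability at most $(N+J)^{-7}$, either the output has $\Err\le\eps/2$, or more than a fraction $\beta$ of some row or column has been used.
\end{lem}

\begin{proof}
We may assume that the used fractions are at most $\beta$. Given the revealed data, the unused entries are independent and have their original laws. In this proof $C$ depends only on $K,c_0$. The constants are chosen in the order $\zeta$, $\beta$, $C_1$.

Consider an average of $M$ independent variables whose absolute values and second moments are at most $a/(pu)$. By Bernstein's inequality, for $0<x\le1$,
\begin{equation}\label{bern}
\PP(|\text{average}-\text{its mean}|>x)\le2\exp\{-Mpux^2/(4a)\}.
\end{equation}

\emph{Step 1: the game improves the average error.} Relabel the classes so that the best permutation for the input is the identity. Changing each coordinate of $\pi_i$ and $b_j$ by at most $x\le1$ changes $\pi_i^\top b_j$ by at most $3Kx$. Hence $R_0(i,j)\in W_{ij}$, and $|W_{ij}|\le6K\eps$.

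Choose grid points $g^*_{1,i}$ and $g^*_{2,j}$ nearest to $(\pi_i-\hat\pi_i)/\eps$ and $(b_j-\hat b_j)/\eps$. Then $z^*_{ij}=z_{ij}(g^*_{1,i},g^*_{2,j})$ satisfies $|z^*_{ij}-R_0(i,j)|\le\nu\beta\eps$. The array
\[
q^*_{ij}(g)=\mathbf 1\{g_1=g^*_{1,i}\}\,\mathbf 1\{g_2=g^*_{2,j}\}
\]
belongs to $\mathcal Q$.

Put $Z_{ij}(g)=\Phi^\beta_{ij}(z^*_{ij},z_{ij}(g))$, and call $(i,j,g)$ \emph{far} if $|z_{ij}(g)-z^*_{ij}|\ge\beta\eps$. By (T1), $\E Z_{ij}(g)\le-1$ if the triple is far and the entry is unused. In all other cases $Z_{ij}(g)=0$.

For each $g$ and each choice of signs, apply \eqref{bern} to the variables $s_is'_jZ_{ij}(g)$, with $M=NJ$, $a=A(1)$ and $x=\beta/(2|\G|^2)$. We have $NJpu\ge C_1L(N+J)/2$. For large $C_1$, a union bound over the $2^{N+J}|\G|^2$ choices therefore has failure probability at most $\frac12(N+J)^{-7}$. On the complementary event, apply Grothendieck's inequality for each $g$ and sum over $g$. This gives
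\[
\sup_{q\in\mathcal Q}\Big|\frac1{NJ}\sum_{i,j,g}q_{ij}(g)\{Z_{ij}(g)-\E Z_{ij}(g)\}\Big|\le\beta .
\]

Let $f=(NJ)^{-1}\sum_{(i,j,g)\text{ far}}\hat q_{ij}(g)$. Antisymmetry and the choice of $\hat q$ give
\[
-\beta\le-S(\hat q,q^*)=S(q^*,\hat q)\le-(f-\beta)+\beta ,
\]
where the term $f-\beta$ allows for the used entries. Thus $f\le3\beta$. A candidate that is not far lies within $2\beta\eps$ of $R_0(i,j)$, and every candidate lies within $6K\eps$. By Jensen's inequality,
\begin{equation}\label{avg}
\|\tilde M-R_0\|_F^2\le\sum_{i,j,g}\hat q_{ij}(g)\{z_{ij}(g)-R_0(i,j)\}^2\le C\beta\eps^2NJ .
\end{equation}

\emph{Step 2: every list contains a good vector.} Let $P_\perp$ project onto the orthogonal complement of the columns of $\tilde V$. Since $R_0$ has rank $K$,
\[
\|R_0P_\perp\|\le\sigma_{K+1}(\tilde M)+\|\tilde M-R_0\|\le2\|\tilde M-R_0\| .
\]
As $\sigma_K(\Pi)\ge\sqrt{c_0N}$, inequality \eqref{avg} yields $\|P_\perp B\|\le C\eps\sqrt{\beta J}$. Hence the true row $r_i=B\pi_i$ satisfies $\|P_\perp r_i\|\le C\eps\sqrt{\beta J}$ for \emph{every} $i$.

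The vector $\tilde V^\top(r_i-\hat m_i)/(3K\eps\sqrt J)$ lies in $[-1,1]^K$. Take its nearest grid point. Clipping to the windows cannot increase the distance to $r_i$. So the corresponding $y^*\in\mathcal Y_i$ satisfies
\begin{equation}\label{list}
\|y^*-r_i\|^2\le C\beta\eps^2J .
\end{equation}

\emph{Step 3: the tournament selects a good vector.} Condition also on the first sample and its entries, so that the lists are fixed. For $y\in\mathcal Y_i$, let $f(y)$ be the fraction of items with $|y_j-y_j^*|\ge\zeta\eps$.

Call item $j$ \emph{bad} if $|y^*_j-R_0(i,j)|>\nu\zeta\eps$. By \eqref{list}, the fraction of bad items is at most $C\beta/(\nu\zeta)^2$. For a bad item, (T2) gives $\E\Phi^\zeta_{ij}(y^*_j,y_j)\le A(6K/\zeta)$. For an unused item that is not bad, (T1) applies. Therefore
\[
\E S_i(y^*,y)\le-f(y)+\beta+\{1+A(6K/\zeta)\}\frac{C\beta}{(\nu\zeta)^2}\le-f(y)+\zeta ,
\]
once $\beta\le\zeta$ is small enough in terms of $\zeta$.

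Apply \eqref{bern} with $M=J$, $a=A(6K/\zeta)$ and $x=\zeta$, noting that $Jpu\ge C_1L$. For large $C_1$, outside an event of probability $\frac14(N+J)^{-7}$,
\[
S_i(y^*,y)\le2\zeta-f(y)\qquad\text{for all }i\text{ and all }y\in\mathcal Y_i .
\]
The definition of $\bar y_i$ then gives
\[
f(\bar y_i)-2\zeta\le S_i(\bar y_i,y^*)\le\max_{y}S_i(y^*,y)\le2\zeta .
\]
So $f(\bar y_i)\le4\zeta$, and $\|\bar y_i-y^*\|^2\le\{\zeta^2+4\zeta(6K)^2\}\eps^2J$.

Steps 2 and 3 apply equally to the columns, using $\sigma_K(B)\ge\sqrt{c_0J}$ and $\|b_j\|\le\sqrt K$. Together with \eqref{list}, they give
\begin{equation}\label{rows}
\max_i\|\bar y_i-B\pi_i\|\le C\eps\sqrt{\zeta J},\qquad\max_j\|\bar x_j-\Pi b_j\|\le C\eps\sqrt{\zeta N}.
\end{equation}

\emph{Step 4: recovery of the factors.} Here $\bar\kappa\le1+80/c_0$. For small $\zeta$, stability of SP and \eqref{rows} give $\|\check B-B\|\le C\eps\sqrt{\zeta J}$ after relabeling. Comparing each least squares solution with the true vector, we find
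\begin{align*}
\sqrt{c_0J}\,\|\hat\pi_i-\pi_i\|&\le\|B(\hat\pi_i-\pi_i)\|\le2\|\bar y_i-B\pi_i\|+2\|\check B-B\|,\\
\sqrt{c_0N}\,\|\hat b_j-b_j\|&\le\|\Pi(\hat b_j-b_j)\|\le2\|\bar x_j-\Pi b_j\|+2\sqrt K\,\|\hat\Pi-\Pi\| .
\end{align*}
The first line gives $\max_i\|\hat\pi_i-\pi_i\|\le C\eps\sqrt\zeta$, and hence $\|\hat\Pi-\Pi\|\le C\eps\sqrt{\zeta N}$. The second then gives $\max_j\|\hat b_j-b_j\|\le C\eps\sqrt\zeta$. Choose $\zeta$, depending only on $K,c_0$, so that $C\sqrt\zeta\le1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
The initial estimates have $\Err\le1$. Suppose $T\ge1$. Then \eqref{budget} gives $\beta n\ge8C_1L$. Each round draws two samples, so the expected total number of selections in a row is at most $\beta J/4$, and in a column at most $\beta N/4$. By Chernoff's inequality, all used fractions stay at most $\beta/2$, except with probability $(N+J)e^{-\beta n/12}\le(N+J)^{-7}$.

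Apply Lemma \ref{round} in round $t$ with $u=\psi(\beta2^{-t})$. Since $T\le n$, induction gives $\Err\le2^{-T}$ with probability at least $1-(N+J)^{-6}$.

It remains to bound $2^{-T}$. Both claims are trivial if $L>n$, so let $L\le n$. Apply Lemma \ref{sum} with $c_2=\beta/(8C_1)$, so that $T\ge T_1$. In case (a), its growth hypothesis is Lemma \ref{growth}, and any $d_0>2\omega(L/n)$ is allowed. In case (b), the growth hypothesis holds with exponent $\kappa/(\kappa-1)$, and we take $d_0=s(L/n)^{1-1/\kappa}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
We may assume $\omega(u)>0$. Choose $F,F'\in\F$ with means $r<r'$ such that $h^2(F,F')\le u$ and $d=r'-r\ge\omega(u)/2$. Entries with these means receive these laws. For every other mean, fix one law in $\F$.

Two products of at most $J$ copies of $F$ and of $F'$ have affinity at least $(1-u)^J$. Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ shows that any test between them has average error at least
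\begin{equation}\label{testerr}
\tfrac14(1-u)^{2J}\ge\tfrac14e^{-4uJ}\ge\tfrac14N^{-1/2}.
\end{equation}

Write $I=[b_-,b_+]$, and divide the items into $K$ types with at least $\lfloor J/K\rfloor$ items each. An item of type 1 has, in every class, the endpoint of $I$ with the larger absolute value. An item of type $k\ge2$ has a \emph{special} value in class $k$ and a common \emph{base} value in all other classes. Unless stated otherwise, these values are $b_+$ and $b_-$.

Whenever all special and base values differ by at least $|I|/4$, the $K\times K$ matrix of types has determinant at least $(|I|/4)^K$ in absolute value. Its entries are bounded by one, so $\lambda_K(B^\top B)\ge c_0J$ for small $c_0$. Classes 1 and 2 differ only on items of type 2.

\emph{Memberships.} Designate $\lfloor N/(2K)\rfloor$ pure subjects in each class. Each remaining subject mixes classes 1 and 2 so that its mean on type 2 is $r$ or $r'$, according to an independent fair coin. Condition \ref{c1} holds for all outcomes of the coins.

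The pairs formed by a coin and its row of $R$ are independent. By \eqref{testerr}, any procedure recovers all the coins with probability at most $(1-N^{-1/2}/4)^{N/2}\le e^{-\sqrt N/8}$. But an estimate of $\Pi$ with entrywise error below $d/4$ recovers them all. Indeed, the designated subjects reveal the permutation, and the two possible memberships differ by $d/|I|\ge d/2$. This proves the first bound.

\emph{Item parameters.} Since $d\le|I|/2$, either $r-b_-\ge|I|/4$ or $b_+-r'\ge|I|/4$. We treat the first case. The second is symmetric, with base value $b_+$ for type 2.

In the first model, type 2 has special value $r$, and all subjects are pure and evenly divided among the classes. In the second model, type 2 has special value $r'$, and one subject of class 2 remains pure. The other subjects of that class keep their original mean vectors. They do so by placing weight $(r-b_-)/(r'-b_-)\ge1/4$ on class 2 and the rest on class 1. Both models satisfy Condition \ref{c1} for small $c_0$.

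The two laws of $R$ differ in one row only, so \eqref{testerr} applies. Under any permutation, the two matrices $B$ differ by at least $d\sqrt{J/(2K)}$ in Frobenius norm, and each has norm at most $\sqrt{JK}$. Hence, under one of the two models, the relative error is at least $d/(2\sqrt2K)\ge\omega(u)/(6K)$ with probability at least $N^{-1/2}/4$.
\end{proof}

\subsection{Proof of Corollary \ref{safe}}
\begin{proof}
Run HaLT with the variance tests, and let $\eps_0=2^{-T}$ be its known error bound. Run it again with the tests of the working family, and let $\eps_1$ be the corresponding bound. Return the second estimate if its distance from the first, measured as in $\Err$, is at most $2\eps_0$. Otherwise return the first. If the first run succeeds, the error is at most $3\eps_0$. If both runs succeed and $\eps_1\le\eps_0$, the second estimate is returned. So the error is at most $3\min(\eps_0,\eps_1)$ when both succeed.
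\end{proof}

\subsection{Proof of Theorem \ref{adapt}}
\begin{proof}
Condition \ref{c1} implies $|I|\ge\sqrt{2c_0}$. Since $\Err\le2$, we may assume that $\omega(L/n)+L/n$ is below any fixed constant. Fix $\zeta,\beta,C_1$ from Lemma \ref{round}, for $\nu=1/4$ and for a function $A(\lambda)\ge13\lambda$ that also serves the variance tests.

The reserved entries occupy at most a fraction $\beta/2$ of each row and column. The sampled entries occupy at most another $\beta/2$, as in the proof of Theorem \ref{main}. Chernoff's bound remains valid here, by successive conditioning, because each rate is determined by the past and the rates sum to at most $\beta/8$. The initial rounds are bounded in number and use a total rate $O(L/n)$. Step (a) allows at most $\log_2n\le2L$ later rounds, so there are enough batches.

Consider a later round whose input has $\Err\le\eps$, and condition on the past. In Steps 1 and 2, constants in $O(\cdot)$ depend only on $K,\Gamma$. We have
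\[
X_{ij}=\xi_{ij}+\delta_{ij},\qquad\delta_{ij}=O(\eps),\qquad R_0(i,j)=\hat M(i,j)+\mu_{ij}\{\delta_{ij}+O(\eps^2)\},
\]
where the $\delta_{ij}$ are fixed given the past.

\emph{Step 1: the batch.} Let $\bar P$ be the expectation of $\PP_m$, and let $\bar\delta$ be the batch average of the $\delta_{ij}$. Since $m\ge c\beta NJ/L\ge c\beta n^2/L$, a large $C_2$ makes $\eta$ a large multiple of $\sqrt{L/m}$.

Apply Hoeffding's inequality at the quantiles of $\bar P$ of orders $1/m,\dots,(m-1)/m$. It shows that the distribution functions of $\PP_m$ and $\bar P$ differ by at most $\eta$ everywhere. Integration by parts gives
\begin{equation}\label{ks}
|\PP_mf-\bar Pf|\le\eta\,\mathrm{TV}(f)
\end{equation}
simultaneously for all continuous $f$ of finite total variation $\mathrm{TV}(f)$.

The terms defining $\hat\delta$ have second moment $O(1)$. So clipping changes their means by $O(\eta)$, and Bernstein's inequality gives
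\begin{equation}\label{deltahat}
\hat\delta=\bar\delta+O(\eta+\eps^2)=\bar\delta+O(\eps/\Lambda).
\end{equation}
The last equality uses $\Lambda\eta\le\eps\le1/\Lambda$. Both \eqref{ks} and \eqref{deltahat} hold outside an event of probability $(N+J)^{-7}$.

\emph{Step 2: the learned tests are valid.} The logistic density $k$ of scale $\Lambda\eps$ satisfies $|k'|\le k/(\Lambda\eps)$. For nondecreasing $\varphi$, a shift of the argument by $O(\eps)$ therefore multiplies each of the nonnegative functions $(\LL\varphi)'$ and $\LL(\varphi^2)$ by $1+O(1/\Lambda)$. If $\sup|\varphi|\le V$, we also have
\begin{equation}\label{tv}
\mathrm{TV}(\LL\varphi)\le2V,\qquad\mathrm{TV}(\eps(\LL\varphi)')\le2V/\Lambda,\qquad\mathrm{TV}(\LL(\varphi^2))\le2V^2 .
\end{equation}

Suppose the round is executed, so that $V\eta\le1/\Lambda$. For the selected $\varphi$, put $G(x)=\eps\,\E\LL\varphi(\xi+x)$. By \eqref{program}, \eqref{ks} and \eqref{tv}, the batch average of $G'(\delta_{ij})$ is $1+O(1/\Lambda)$. The shift property then gives $G'(x)=1+O(1/\Lambda)$ for all $x=O(\eps)$. Also, $\eps\PP_m\LL\varphi$ is within $2\eps/\Lambda$ of the batch average of $G(\delta_{ij})$. Hence, for every unused entry,
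\[
G(\delta_{ij})-\eps\PP_m\LL\varphi=\delta_{ij}-\bar\delta+O(\eps/\Lambda).
\]
Together with \eqref{deltahat}, this shows that $\E\tilde R(i,j)=R_0(i,j)+O(\eps/\Lambda)$, conditionally on the batch. Fix $\Lambda$ so large that this bias is at most $\beta\eps/8$.

By Jensen's inequality, $(\LL\varphi)^2\le\LL(\varphi^2)$. Therefore $(\PP_m\LL\varphi)^2\le V$, and
\[
\E\{\LL\varphi(X_{ij})\}^2=O\big(\bar P\LL(\varphi^2)\big)=O(V+\eta V^2)=O(V).
\]
It follows that $\E\{\tilde R(i,j)-\hat M(i,j)\}^2=O(V\eps^2)$ and $|\tilde R(i,j)-\hat M(i,j)|=O(V\eps)$.

Now take $z,z'\in W_{ij}$ with $|z-z'|\ge\beta\eps$. The bias bound shows that the tests \eqref{learned} satisfy (T1). It also gives the first part of (T2), with bound $8\lambda+5\le13\lambda$. Their second moments and absolute values are $O(V/\beta^2)$. So Lemma \ref{round} applies with $u=1/(C_3V)$, for large $C_3$. A union bound now shows that, with probability at least $1-(N+J)^{-5}$, every executed round halves the error bound.

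\emph{Step 3: the optimal value $V$ is small.} Constants may now depend on $K,c_0,\Gamma$. Let $\bar H(x)$ be the squared Hellinger distance between the laws of $\xi$ and $\xi+x$. A log-concave location family satisfies (M). By \eqref{submult}, $\bar H$ is nondecreasing in $|x|$ and satisfies the growth hypothesis of Lemma \ref{sum} with $\alpha=1$. We claim that, for a large constant $C_4$,
\begin{equation}\label{oracle}
\bar H(\eps)\ge C_4L/n\quad\Longrightarrow\quad V\le C/\bar H(\eps).
\end{equation}

Put $h^2=\bar H(\eps)$. Let $\phi_0$ be the nondecreasing function from the proof of Lemma \ref{exist}, built for the laws of $\xi$ and $\xi+\eps$. The triangle inequality gives $\bar H(x)\le\lceil|x|/\eps\rceil^2h^2$. So \eqref{basic1} and \eqref{basic2} yield
\[
\E\phi_0(\xi+\eps)-\E\phi_0(\xi)\ge2h^2,\qquad\E\phi_0^2(\xi+x)\le C(1+|x|/\eps)^2h^2 .
\]
Define $\varphi_0(x)=\phi_0\big(\eps\lfloor[x]_{[-n,n]}/\eps\rfloor\big)$. This is a step function of the kind allowed in \eqref{program}, and $\phi_0(x-\eps)\le\varphi_0(x)\le\phi_0(x)$ for $|x|\le n$. Chebyshev's inequality gives $\PP(|\xi+x|>n)\le C(1+x^2)/n^2$. Hence the nondecreasing function $G_0(x)=\E\varphi_0(\xi+x)$ satisfies $G_0(2\eps)-G_0(0)\ge h^2$, and the second moment bound above also holds for $\varphi_0$. Therefore
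\[
\eps\,\E(\LL\varphi_0)'(\xi)=\eps\int k\,dG_0\ge\eps\,k(2\eps)\,h^2\ge ch^2,\qquad\E\LL(\varphi_0^2)(\xi)\le Ch^2 .
\]

By the shift property, replacing the law of $\xi$ by $\bar P$ changes these two quantities by bounded factors. By \eqref{ks} and \eqref{tv}, replacing $\bar P$ by $\PP_m$ changes them by at most $2\eta\le2C_2h^2/C_4$. For large $C_4$, the function $\varphi_0/\{\eps\PP_m(\LL\varphi_0)'\}$ is thus feasible in \eqref{program} with $V=C/h^2$. This proves \eqref{oracle}.

\emph{Step 4: the number of rounds.} Two means at distance $2\{\omega(L/n)+L/n\}\le|I|$ give laws with squared Hellinger distance above $L/n$. In the second form of \eqref{forms}, we have $|\log r-\log r'|\le\Gamma|r-r'|$. In both forms, $d_0=2\Gamma\{\omega(L/n)+L/n\}$ therefore satisfies $\bar H(d_0)\ge L/n$.

Apply Lemma \ref{sum} to $\bar H$, with $1$ in place of $\beta$ and a small $c_2$. It gives $T_1$ with $2^{-T_1}\le Cd_0$ and $\sum_{t<T_1}1/\bar H(2^{-t})\le c_2n/L$. In particular, \eqref{oracle} applies in every later round $t<T_1$. For small $c_2$, these rounds satisfy $V\eta\le1/\Lambda$ and keep the sum of the rates below $\beta/8$. So the algorithm either completes $T_1$ rounds or stops with $\eps<\Lambda\eta$. In both cases $\Err\le C\{\omega(L/n)+L/n\}$.
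\end{proof}

\end{document}
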